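# A Phase Transition in the Optimal Choice of ε–Loss for Support Vector Machines with Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotically best fixed tube width ε for Support Vector regression with a periodic Sobolev kernel of integer order $m>q/2$ in dimension $q$. The inputs are uniform, the regularization constant is optimally tuned, and the criterion is the worst squared $L^2$ risk over a Sobolev ball of smoothness $0<s<2m$, $s\ne q/2$. For Gaussian noise and $s>q/2$ the answer is $0.612\,\sigma$, as in location estimation. For $s<q/2$ it is a larger multiple of $\sigma$, which depends only on $q/2m$ and diverges as $q/2m\to1$. In this range every fixed ε converges polynomially more slowly than the minimax rate, with an exponent that we determine. For a one–dimensional target of bounded variation with a jump, and Gaussian noise, no ratio $\varepsilon/\sigma$ is optimal at all noise levels.

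## 1 Introduction

Smola, Murata, Schölkopf and Müller [15] chose the parameter ε of a Support Vector (SV) machine by maximizing the efficiency of a location estimate. The resulting ε is proportional to the noise level $\sigma$. They pointed out that the argument does not cover the estimation of a function, and their experiment gave a larger constant than their theory. The rule was developed further in [13, 8, 3].

The closest theory for function estimation is of three kinds. M–type smoothing splines with smooth scores and smooth targets behave like linear smoothers [4]. Convergence rates for kernel methods with general losses are given in [16, 7]. Exact risks of SV regression have been computed when the dimension grows with the sample size [14], and by the replica method [2]. To our knowledge, none of these determines the best ε, or the exact rate of the tuned machine, for discontinuous or unbounded targets in fixed dimension.

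We do so for periodic Sobolev kernels. The location rule presumes that the bias is small compared with the noise. For rough targets the bias is concentrated where it is large, and there the loss exerts a bounded force which does not depend on ε. This changes the optimal width, and it can change the rate. Kernel ridge regression with Sobolev kernels, by contrast, remains rate optimal for such targets [17] (see also [5]).

## 2 Support Vector Regression

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb T=\mathbb R^q/\mathbb Z^q$, and let $y_i=f^*(x_i)+\xi_i$. The noise variables are i.i.d. and independent of the inputs. Throughout, they have finite variance and a symmetric, bounded, continuous, strictly positive density $p$. We write $P$ for the law of $(x,y)$, $P_n$ for the empirical law, and $\|\cdot\|$ for the norm of $L^2(\mathbb T)$.

Fix an integer $m>q/2$ and put $\kappa=q/2m<1$. Let $\mathcal H$ be the Sobolev space with
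$$\langle f,g\rangle_{\mathcal H}=\int fg+\nabla^mf\cdot\nabla^mg=\int f\,Lg,\qquad L=1+(-\Delta)^m .$$
It is a reproducing kernel Hilbert space of functions that are Hölder continuous of order $1/2$. With $\rho(t)=\max(0,|t|-\varepsilon)$, the SV estimate is
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ P_n\,\rho(y-f(x))+\tfrac\lambda2\|f\|_{\mathcal H}^2 .\tag{1}$$
The usual regularization constant is $1/(n\lambda)$, and there is no separate offset. Replacing $P_n$ by $P$ defines the *population solution* $f_\lambda$ and the *bias* $r=f^*-f_\lambda$.

Let $\psi$ be the right derivative of $\rho$, and put
$$\Psi(t)=E\psi(\xi+t),\qquad Q=\Psi'(0)=2p(\varepsilon),\qquad G=P(|\xi|>\varepsilon).$$
The function $\Psi$ is odd, $|\Psi|\le1$, $\Psi'(t)=p(t-\varepsilon)+p(t+\varepsilon)>0$, and $|t|-t\Psi(t)$ is bounded. The optimality conditions are
$$\lambda\langle\hat f,\varphi\rangle_{\mathcal H}=P_n[z\varphi]\quad(\varphi\in\mathcal H),\qquad \lambda Lf_\lambda=\Psi(r),\tag{2}$$
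where $z_i\in\partial\rho(y_i-\hat f(x_i))\subset[-1,1]$. In particular both solutions are bounded by $C/\lambda$. From now on $c$ and $C$ denote generic positive constants.

## 3 Asymptotic Efficiency

Define
$$v_t(\varepsilon)=G/Q^{2-t}.$$
The quantity minimized in [15] is $v_0$, the asymptotic variance in the location model.

For $0<s<2m$ and $M\ge1$, let $\mathcal N$ be the class of targets with $\|f^*\|\le M$ whose Fourier coefficients satisfy
$$\sum_{|k|>t}|f^*_k|^2\le M^2t^{-2s}\qquad(t\ge1).$$
We attach to $\lambda$ a height $H$ and a width $w$. They satisfy $w^{2m}=\lambda H$, with $H=Mw^{s-q/2}$ if $s\le q/2$, and $H=1$ if $s>q/2$. Put $b=M^2w^{2s}$. For fixed $M$,
$$b\asymp\lambda^\alpha,\qquad \alpha=\frac sm\ \ (s\ge q/2),\qquad \alpha=\frac{2s}{2m+q/2-s}\ \ (s<q/2).$$

**Theorem 1.** *Fix $\varepsilon\ge0$ and $\nu>0$, and suppose*
$$\lambda\to0,\qquad n\lambda^\kappa\ge n^\nu .\tag{3}$$
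*Then, uniformly over $f^*\in\mathcal N$, we have $\|r\|^2\le Cb$ and*
$$E\|\hat f-f^*\|^2=\|r\|^2+V+o(b+V),\qquad V=\frac{c_*\,v_\kappa(\varepsilon)}{n\lambda^\kappa},$$
*where $c_*=(2\pi)^{-q}\int_{\mathbb R^q}(1+|t|^{2m})^{-2}dt$.*

Thus the variance is that of a linear smoother, even when the bias is far from linear. For a class $\mathcal F$, define the tuned risk
$$R_n(\varepsilon)=\inf_{\lambda>0}\ \sup_{f^*\in\mathcal F}E\|\hat f-f^*\|^2 .$$
We say that $\varepsilon'$ *beats* $\varepsilon$ if $\limsup_nR_n(\varepsilon')/R_n(\varepsilon)<1$. As in [15], widths are held fixed while $n\to\infty$.

### Sobolev Targets

**Theorem 2.** *Let $\mathcal F$ be a ball, centred at zero, in the Sobolev space of order $s\in(0,2m)$, $s\ne q/2$. There is a function $\mathcal R$, depending neither on ε nor on the noise law, such that for every fixed $\varepsilon\ge0$*
$$R_n(\varepsilon)=(1+o(1))\,\mathcal R\big(n/v(\varepsilon)\big).$$

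*(a) If $s>q/2$, then $v=v_0$ and $\mathcal R(N)\asymp N^{-2s/(2s+q)}$.*

*(b) If $s<q/2$, then $v=v_\kappa$ and*
$$\mathcal R(N)\asymp N^{-\gamma},\qquad\gamma=\frac{2s}{2s+q+\kappa\,(q/2-s)} .$$

*In both cases $\varepsilon'$ beats ε whenever $v(\varepsilon')<v(\varepsilon)$. Part (b) also holds when $\mathcal F$ consists of a single function that equals $|x|^{s-q/2}$ near $0$ and is smooth elsewhere.*

Part (a) is what the classical theory leads one to expect, and we include it for contrast. A truncated empirical Fourier series has risk $O(n^{-2s/(2s+q)})$ on the ball for every $s$. So in (b) the SV machine loses a power of $n$.

### Targets with Jumps

Jumps lie exactly at the transition. Write the noise as $\sigma\xi$, put $\varepsilon=\tau\sigma$, and compute $v_t(\tau)$ from the law of $\xi$.

**Theorem 3.** *Let $q=1$ and $\mathcal F=\{f^*\}$, where $f^*$ has bounded variation and at least one jump. Fix $\tau,\tau'\ge0$.*

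*(a) If $v_0(\tau')<v_0(\tau)$, then $\tau'\sigma$ beats $\tau\sigma$ for all sufficiently large $\sigma$.*

*(b) If $v_\kappa(\tau')<v_\kappa(\tau)$, then $\tau'\sigma$ beats $\tau\sigma$ for all sufficiently small $\sigma$.*

### Gaussian Noise

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. The logarithmic derivative of $v_\kappa(\tau)$ is $(2-\kappa)\tau-\phi/\bar\Phi$. The function $\tau\bar\Phi/\phi$ increases strictly from $0$ to $1$, because $\bar\Phi/\phi>\tau/(1+\tau^2)$. Hence $v_\kappa$ has a unique minimizer $\tau_\kappa$, given by
$$\phi(\tau_\kappa)=(2-\kappa)\,\tau_\kappa\,\bar\Phi(\tau_\kappa).\tag{4}$$
It increases strictly with $\kappa$.

| | location model | $q=1,\ m=2$ | $q=1,\ m=1$ | $q=3,\ m=2$ |
|---|---|---|---|---|
| $\kappa$ | $0$ | $1/4$ | $1/2$ | $3/4$ |
| $\tau_\kappa$ | $0.612$ | $0.767$ | $1.036$ | $1.66$ |

(The first value is printed as $0.6166$ in [15].) The optimal width in Theorem 2 therefore jumps from $\tau_0\sigma$ to $\tau_\kappa\sigma$ as $s$ falls below $q/2$.

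For odd $q$ and $m=(q+1)/2$, the smoothness of the Laplace kernel, the expansion $\tau\bar\Phi/\phi=1-\tau^{-2}+O(\tau^{-4})$ gives $\tau_\kappa\sim\sqrt q$. In case (b) the location rule then wastes a factor of order $\sqrt q$ in sample size.

Since $\tau_0\ne\tau_\kappa$, Theorem 3 shows that every ratio $\varepsilon/\sigma$ is beaten at some noise level. **For these targets the optimal ε is not proportional to the noise.**

## 4 The Bias

Because the loss grows only linearly, we work locally. The method is the Caccioppoli–Campanato iteration of elliptic regularity theory [6], run over heights instead of radii. We assume (3), with $n$ large and $\lambda$ small. In this section the constants do not depend on $M$, although the meaning of "large" and "small" may.

**Lemma 1.** *Let $0\le\eta\le1$ be smooth, with $|\nabla^j\eta|\le C\ell^{-j}$ for $j\le m$ and some $\ell\le1$. Put $\chi=\eta^{2m}$. For $u\in\mathcal H$,*
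$$\langle u,\chi u\rangle_{\mathcal H}\ge\tfrac12\int\chi|\nabla^mu|^2-C\ell^{-2m}\!\int_{\eta>0}u^2,$$
$$\|\chi u\|^2_{\mathcal H}\le C\int\chi|\nabla^mu|^2+C\ell^{-2m}\!\int_{\eta>0}u^2 .$$

*Proof.* Put $N_j=\ell^{j-m}\|\eta^j\nabla^ju\|$, with $N_0$ taken over $\{\eta>0\}$. Integration by parts gives $N_j^2\le CN_{j-1}(N_j+N_{j+1})$ for $0<j<m$. Hence $N_j\le\delta N_m+C_\delta N_0$ for $j<m$ and every $\delta>0$. Now use
$$|\nabla^m(\chi u)-\chi\nabla^mu|\le C\sum_{j<m}\ell^{j-m}\eta^{m+j}|\nabla^ju|.\qquad\square$$

### A Good Event

Partition $\mathbb T$ into congruent cubes, called cells, of side $\asymp\lambda^{1/2m}n^{-\nu/2q}$. We use $O(\log n)$ deterministic *reference functions* $F$, namely $f_\lambda$ and the $F_j$ defined below. Let $\mathcal E$ be the event that $P_n|y|\le c_0/\lambda$, for a small constant $c_0$, and that
$$\big|(P_n-P)\{x\in I,\ y-F(x)\ge t\}\big|\le|I|/\log n\tag{5}$$
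for all cells $I$, all reference functions $F$ and all $t\in[-\infty,\infty)$.

Each cell expects at least $cn^{\nu/2}$ points. Apply a binomial tail bound to their number $N$. Given $N$, the empirical distribution function of $y-F(x)$ in the cell deviates by more than $t$ with probability at most $2e^{-2Nt^2}$ [10]. So (5) fails with probability smaller than every power of $n$. By Chebyshev's inequality for $P_n|y|$,
$$P(\mathcal E^c)=O(\lambda^2/n).\tag{6}$$

A *solution* will mean either $\hat f$ on $\mathcal E$, or a population solution. We allow population solutions for two fixed pairs $(\varepsilon,p)$, with the same $f^*$ and $\lambda$. For population solutions, any $F\in\mathcal H$ with $LF\in L^1$ may serve as a reference function.

**Lemma 2.** *Fix $\vartheta\in(0,1]$ and $a>0$. Let $f$ be a solution, with its function $\Psi$, and let $F$ be a reference function. Put $u=f-F$ and*
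$$\Theta=u\,\big(\lambda LF-\Psi(f^*-F-u/2)\big).$$
*Let $A\ge a$ and $\ell=(\lambda A/\vartheta)^{1/2m}\le1/8$. Suppose that on $B=B(x,2\ell)$*
$$|u|\le A,\qquad\int_B\lambda|LF|\le|B|,\qquad\int_B\Theta_-\le\vartheta A|B| .$$
*If $|u(x')|\ge\delta A$ for some $x'\in B(x,\ell/4)$ and $\delta>0$, then the ball $B'=B(x',c_1\delta^2\ell)$ satisfies*
$$|u|\ge\delta A/2\ \text{ on }B',\qquad\int_{B'}\Theta_+\le C_1\vartheta A\ell^q .$$
*The constants $c_1,C_1$ depend only on $m$ and $q$.*

*Proof.* Take $\eta$ supported in $B(x,\ell)$ and equal to $1$ on $B(x,\ell/2)$. We claim that
$$\lambda\langle u,\chi u\rangle_{\mathcal H}\le-\int\chi\Theta+o(1)A\ell^q .\tag{7}$$
For a population solution this follows from (2) and the monotonicity of $\Psi$, with no error term.

Now let $f=\hat f$. First test (2) with a cutoff supported in $B$ and equal to $1$ on $B(x,3\ell/2)$. Using only $|z|\le1$ and Lemma 1, we get
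$$\ell^{2m-q}\int_{B(x,3\ell/2)}|\nabla^mu|^2\le CA^2/\vartheta .$$
By Morrey's inequality, $u$ oscillates by at most $\omega A$ on each cell meeting $B(x,\ell)$, where $\omega=o(1)$. The oscillation of $\chi$ on a cell is also $o(1)$.

Consider such a cell $I$. If $\max_I|u|\le4\omega A$, it contributes $o(1)A|I|$ to both $P_n[z\chi u]$ and $\int\chi u\,\Psi(f^*-F-u/2)$. Otherwise $u$ has constant sign on $I$, say positive. Then $t=\frac34\min_Iu$ satisfies $u/2\le t<u$ on $I$, so $z_i\le\psi(y_i-F(x_i)-t)$ for the points in $I$. By (5),
$$P_n[1_Iz\chi u]\le\int_I\chi u\,\Psi(f^*-F-t)+o(1)A|I|\le\int_I\chi u\,\Psi(f^*-F-u/2)+o(1)A|I| .$$
Negative $u$ is treated in the same way. Summing over cells proves (7).

Since $\lambda A\ell^{-2m}=\vartheta$, Lemma 1 and (7) give
$$\tfrac\lambda2\int_{B(x,\ell/2)}|\nabla^mu|^2+\int_{B(x,\ell/2)}\Theta_+\le C\vartheta A\ell^q .$$
In particular $\ell^{2m-q}\int_{B(x,\ell/2)}|\nabla^mu|^2\le CA^2$. So $u$ has Hölder constant at most $CA\ell^{-1/2}$ on this ball, with $C$ independent of $\vartheta$. Both assertions follow. $\square$

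### Level Sets

Let $K_\ell$ be a smooth Fourier cutoff, with multiplier $k\mapsto\omega_0(\ell k)$, where $\omega_0=1$ on the unit ball and $\omega_0=0$ outside the ball of radius $2$. Fix a base height $a>0$ and put
$$A_j=a\,8^{2mj},\qquad\ell_j=(\lambda A_j/\vartheta)^{1/2m},\qquad F_j=K_{\ell_j}f^*\qquad(0\le j\le j^*),$$
where $j^*$ is the last index with $\ell_j\le1/8$. For $j\ge1$ define
$$D_j=|f^*-F_j|+\ell_j^{2m}|LF_j|+|F_j-F_{j-1}|+\ell_j^m|\nabla^m(F_j-F_{j-1})| .$$
By Parseval's identity and $s<2m$, we have $\|D_j\|\le CM\ell_j^s$. Also $\|D_j\|_\infty\le C\|f^*\|_\infty$.

Call $x$ *good at level $j$* if
$$\int_{B(x,2\ell_j)}D_j^2\le\beta^2A_j^2\ell_j^q .$$
Let $Z_j$ be the set of points that fail to be good at some level above $j$.

**Lemma 3.** *For suitable $\vartheta,\beta>0$, depending on $a$ but not on $M$, every solution satisfies $|f-F_j|\le A_j$ on $B(x,2\ell_j)$ whenever $x\notin Z_j$.*

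*Proof.* We use downward induction. At the top level, $A_{j^*}\ge c\vartheta/\lambda$. Comparing with the zero function in (1) gives $\|\hat f\|_\infty^2\le CP_n|y|/\lambda\le Cc_0/\lambda^2$, and likewise for population solutions. Also $\|F_{j^*}\|_\infty\le CM$. So the assertion holds if $c_0$ is small.

Suppose $x$ is good at level $j$ and $|u|\le A_j$ on $B(x,2\ell_j)$, where $u=f-F_j$. Wherever $|u|\ge2|f^*-F_j|$ we have $-u\Psi(f^*-F_j-u/2)\ge0$. Moreover $\lambda|LF_j|\le\vartheta D_j/A_j$. Thus $\Theta_-\le3D_j$, and Lemma 2 applies if $\beta$ is small compared with $\vartheta$.

Put $\delta=\frac128^{-2m}$ and $\pi_0=\Psi(\delta a/8)>0$. Suppose $|u(x')|\ge\delta A_j$ for some $x'\in B(x,\ell_j/4)$. For small $\beta$, Markov's inequality gives
$$D_j\le A_j\min(\delta/8,\pi_0/2)$$
on half of $B'$. On that half, $\Theta\ge\delta A_j\pi_0/4$. This contradicts Lemma 2 once $\vartheta$ is small compared with $\delta^{2q+1}\pi_0$.

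Hence $|u|\le A_{j-1}/2$ on $B(x,\ell_j/4)=B(x,2\ell_{j-1})$. By the Sobolev embedding, $|F_j-F_{j-1}|\le C\beta A_j\le A_{j-1}/2$ there. This completes the induction. $\square$

By Fubini's theorem and Markov's inequality, the points within distance $K\ell_i$ of a point that is not good at level $i$ have measure at most $C_KM^2\ell_i^{2s}/A_i^2$. These bounds decrease geometrically in $i$, since $s<2m$. Therefore
$$\big|\{x:\operatorname{dist}(x,Z_j)\le K\ell_j\}\big|\le C_K\,M^2\lambda^{s/m}A_j^{s/m-2}.\tag{8}$$
Every point is good at level $i$ if $CM^2\ell_i^{2s-q}\le\beta^2A_i^2$. So $Z_j$ is empty when $A_j\ge CH$. If $s>q/2$, or if $\|f^*\|_\infty$ is small enough in terms of $a$, then even $Z_0$ is empty.

Except in Lemma 4(ii) we take $a=1$. For any two solutions $f,f'$ and $2\le A\le A_{j^*}$, Lemma 3 and (8) give
$$\big|\{|f-f'|>A\}\big|+\big|\{|f-f^*|>A\}\big|\le\frac{Cb}{A^2}\Big(\frac AH\Big)^{s/m},\qquad\|f-f'\|_\infty\le CH .\tag{9}$$

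### Small and Large Bias

Put $\mu=\lambda/Q$ and let $r_{\rm lin}=\mu L(1+\mu L)^{-1}f^*$, the bias of ridge regression.

**Lemma 4.** *Let $\delta>0$.*

*(i) $\|r\|^2\le Cb$.*

*(ii) If $s>q/2$, or if $\|f^*\|_\infty$ is small enough in terms of $\delta$, then $\|r-r_{\rm lin}\|\le\delta\|r_{\rm lin}\|$.*

*(iii) Let $s\le q/2$ and $H\ge H_0(\delta)$. For a solution $f$ and a population solution $f'$,*
$$\int(f-f')^2\,1\{|f-f'|>2\}\le\delta b .$$
*If both are population solutions, then $\|f-f'\|^2\le\delta b$.*

*Proof.* (ii) Apply Lemma 3 with a small base height $a$. Since $Z_0$ is empty,
$$\|r\|_\infty\le a+\|f^*-F_0\|_\infty ,$$
and this is as small as we please. By (2),
$$r-r_{\rm lin}=-(Q+\lambda L)^{-1}\big(\Psi(r)-Qr\big).$$
The operator has norm at most $1/Q$, and $\Psi(t)-Qt=o(|t|)$ as $t\to0$. This proves (ii).

(i) For $s>q/2$, use (ii) and $\|r_{\rm lin}\|^2\le CM^2\mu^{s/m}$. Now let $s\le q/2$, so that $s<m$. The excess population loss $\int_0^t\Psi$ lies between $c\min(t^2,1)$ and $Ct^2$. Comparing $f_\lambda$ with $F_0$ therefore gives
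$$\int\min(r^2,1)\le C\|f^*-F_0\|^2+C\lambda\|F_0\|^2_{\mathcal H}\le CbH^{-s/m}.\tag{10}$$
Summing (9) over dyadic heights shows that $\{2<|r|\le CH\}$ contributes $O(b)$ to $\|r\|^2$. Finally take $j$ with $A_j\asymp H$ and $Z_j$ empty. Where $|r|>2A_j$ we have $|r|\le2|f^*-F_j|$, and $\|f^*-F_j\|^2\le Cb$.

(iii) Apply Lemma 2 with $F=f'$, $A=CH$ and a new parameter $\vartheta'$. Let $\tilde\Psi$ belong to $f'$. For all real $t,t'$,
$$(t'-t)\big(\tilde\Psi(t')-\Psi(t)\big)\ge\big(t'\tilde\Psi(t')-|t'|\big)+\big(t\Psi(t)-|t|\big)\ge-C .$$
So $\Theta\ge-C$, and the hypotheses hold when $H$ is large in terms of $\vartheta'$.

If $|f-f'|\ge\delta'A$ at some point, then $|f-f'|\ge\delta'A/2$ on a ball of volume at least $c\,\delta'^{2q}\vartheta'^{-\kappa}w^q$. But $b=H^2w^q$, so (9) bounds the measure of this level set by $C_{\delta'}w^q$. For small $\vartheta'$ this is a contradiction.

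Hence $\|f-f'\|_\infty\le\delta'A$. Summing (9) over dyadic heights up to $\delta'A$ bounds the integral in (iii) by $C\delta'^{s/m}b$. For two population solutions, (10) bounds the remaining integral by $CbH^{-s/m}$. Choose $\delta'$ small and then $H$ large. $\square$

## 5 The Variance

We prove Theorem 1. Constants may now depend on $M$. Fix a small $\delta>0$, and write $o_\delta$ for quantities that tend to $0$ with $\delta$, uniformly in $n$.

Put $g=\hat f-f_\lambda$ and $\xi'=y-f_\lambda(x)$. Let $k_\lambda$ be the reproducing kernel for the norm $\|\varphi\|_\lambda^2=Q\|\varphi\|^2+\lambda\|\varphi\|^2_{\mathcal H}$, and define
$$\zeta=(P_n-P)\big[\psi(\xi')k_\lambda(x,\cdot)\big],\qquad u=g-\zeta .$$
Both $\|k_\lambda\|_\infty$ and $\|k_\lambda(x,\cdot)\|^2$ are $O(\lambda^{-\kappa})$. Since $\|r\|\to0$, the variance of $\psi(\xi')e^{2\pi ik\cdot x}$ tends to $G$, uniformly in $k$. Thus $E\zeta=0$ and
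$$E\|\zeta\|^2\sim\frac Gn\sum_k\big(Q+\lambda+\lambda|2\pi k|^{2m}\big)^{-2}\sim V,\qquad E\|\zeta\|_\lambda^2\le CV .$$
It therefore suffices to prove $E\|u\|^2=o(b+V)$.

Since $\|\zeta\|_{\mathcal H}\le C/\lambda$, Bernstein's inequality on a net of polynomial size shows that $\|\zeta\|_\infty\le\delta$ outside an event of probability smaller than every power of $n$. We add this condition to $\mathcal E$. Always $\|u\|\le C/\lambda$, so by (6) the event $\mathcal E^c$ contributes $O(1/n)=o(V)$. From now on we work on $\mathcal E$.

**Step 1: $g$ is uniformly small away from a negligible set.** If $s<q/2$, let $j=0$. Otherwise let $j$ be a fixed level with $Z_j$ empty. Put $Z=Z_j$ and $A=2A_j$, so that $|g|\le A$ off $Z$. Let $\ell=(\lambda A/\vartheta')^{1/2m}$. We claim that, for small $\vartheta'=\vartheta'(\delta)$,
$$|g(x)|\le\delta\quad\text{whenever }B(x,2\ell)\cap Z=\emptyset .$$

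Apply Lemma 2 with $F=f_\lambda$, for which $\Theta=g\,(\Psi(r)-\Psi(r-g/2))\ge0$. Suppose $|g(x)|>\delta$. For small $\vartheta'$ the resulting ball $B'$ has radius at least $\ell_{j+1}$. All its points are good at level $j+1$, so the mean of $D_{j+1}^2$ over $B'$ is bounded. As $|r|\le A_j+D_{j+1}$ on $B'$, we have $|r|\le C$ on half of $B'$. There $\Theta\ge c\delta^2$, because $\Psi'$ is positive and continuous. This contradicts Lemma 2 for small $\vartheta'$.

Let $Z^+$ be the $4\ell$–neighbourhood of $Z$. Choose $\eta$ as in Lemma 1, equal to $0$ within distance $2\ell$ of $Z$ and to $1$ off $Z^+$. Then $|g|\le\delta$ wherever $\chi>0$. Moreover,
$$|Z^+|+\int_{Z^+}g^2=o(b).\tag{11}$$
Indeed, $Z^+$ is empty for $s\ge q/2$. For $s<q/2$ we have $H\to\infty$, and (11) follows from (8) and Lemma 4(iii).

**Step 2: an energy inequality.** For each observation let
$$W(t)=\rho(\xi'-t)-\rho(\xi')+\psi(\xi')t .$$
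This function is convex and nonnegative, with $W(0)=0$. By (2) and the definition of $\zeta$,
$$\lambda\langle u,\chi u\rangle_{\mathcal H}=P_n\big[(z-\psi(\xi'))\chi u\big]+Q\int\chi\zeta u .$$
Convexity gives $(z-\psi(\xi'))u\le W(\zeta)-W(g)$ and $\chi W(g)\ge W(\chi g)$. Hence
$$\lambda\langle u,\chi u\rangle_{\mathcal H}\le P_nW(\zeta)-P_nW(\chi g)+Q\int\chi\zeta u .\tag{12}$$

**Step 3: passing from $P_n$ to $P$.** We use an offset Rademacher bound [9]. Put
$$Y_\pm=\sup_{\|\varphi\|_\infty\le\delta}\Big[\pm(P_n-P)W(\varphi)-\sqrt\delta\,\|\varphi\|_\lambda^2\Big]\ge0 .$$
On $[-\delta,\delta]$ the function $W_i$ has Lipschitz constant $2I_i$, where $I_i=1\{||\xi_i'|-\varepsilon|\le\delta\}$ and $EI_i\le C\delta$.

Symmetrize with random signs $\varsigma_i$. The contraction principle [11] says that replacing $\varsigma_iW_i(\varphi(x_i))$ by $2\varsigma_iI_i\varphi(x_i)$ does not decrease the expected supremum, for any additive offset. So
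$$EY_\pm\le\frac C{\sqrt\delta}\,E\Big\|\frac1n\sum_i\varsigma_iI_i\,k_\lambda(x_i,\cdot)\Big\|_\lambda^2\le C\sqrt\delta\,V .$$

For $|t|\le\delta$, Taylor's formula gives
$$\big|E[W(t)\mid x]-\tfrac Q2t^2\big|\le o_\delta t^2+C\delta^2\,1\{|r(x)|>\sqrt\delta\}.$$
The last term integrates to at most $C\delta b$. Where $\chi=1$, we have $\frac12(\zeta^2-g^2)+\zeta u=-\frac12u^2$. On $Z^+$, the functions $\zeta$, $\chi g$ and $\sqrt\chi\,u$ are bounded. Thus (12) yields
$$\lambda\langle u,\chi u\rangle_{\mathcal H}+\frac Q2\int\chi u^2\le Y_++Y_-+o_\delta\big(\|\zeta\|_\lambda^2+\|\chi g\|_\lambda^2+b\big)+C|Z^+| .\tag{13}$$

**Step 4: conclusion.** Let $\mathcal D=\int\chi(\lambda|\nabla^mu|^2+u^2)$. We have $\lambda\ell^{-2m}\le\vartheta'$ and $\int_{\eta>0}u^2\le\mathcal D+C|Z^+|$. By Lemma 1, for small $\vartheta'$ the left side of (13) is at least $c\mathcal D-C|Z^+|$. Also by Lemma 1,
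$$\|\chi g\|_\lambda^2\le C(\mathcal D+\|\zeta\|_\lambda^2+|Z^+|).$$
For small $\delta$ we can absorb $\mathcal D$ on the left. Taking expectations and using (11) on $Z^+$ gives
$$E\|u\|^2\le(o_\delta+o(1))(b+V).$$
Let $n\to\infty$ and then $\delta\to0$. Together with Lemma 4(i), this proves Theorem 1. $\square$

## 6 Optimal Regularization

The targets of Theorem 2 belong to $\mathcal N$ for some $M$. The singular function does so because its Fourier coefficients are $O(|k|^{-s-q/2})$. For $f^*$ as in Theorem 3 and $J\ge1$, the target $Jf^*$ belongs to $\mathcal N$ with $s=1/2$ and $M\asymp J$. In that case $H=M$ and $b\asymp J^2(\lambda J)^\kappa$.

**Lemma 5.** *Let $\lambda$ be small. In Theorem 2(b), $\sup_{\mathcal F}\|r\|^2\ge cb$. For the target $Jf^*$ of Theorem 3,*
$$\|r\|^2\ge cJ^2(\lambda J)^\kappa,\qquad\|r_{\rm lin}\|^2\asymp J^2\mu^\kappa,$$
*with constants independent of $J>0$.*

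*Proof.* Let $\varphi_t$ be a smooth compactly supported function $\varphi$, rescaled to width $t$. In each case we can arrange that the target $f$ satisfies
$$\int f\,L\varphi_t\ge c\,h(t)\,t^{q-2m}\qquad\text{for small }t .$$

- For the ball, take $f=ch(t)\varphi_t$ with $h(t)=t^{s-q/2}$.
- For the singular function, take the same $h$, and choose $\varphi$ on which the nonzero distribution $(-\Delta)^m|x|^{s-q/2}$ is positive.
- For the jump, take $h=J$, centre $\varphi_t$ at the jump, and give $\varphi^{(2m-1)}(0)$ a nonzero value of the appropriate sign.

By (2), $|\int f_\lambda L\varphi_t|\le Ct^q/\lambda$. Also $\|L\varphi_t\|\le Ct^{q/2-2m}$. Choose $t$ so that $\lambda h(t)/t^{2m}$ equals a large constant. Then $\|r\|^2\ge c\,h(t)^2t^q$, which is the claimed bound.

For $r_{\rm lin}$, use $\mu L(Jf^*-r_{\rm lin})=r_{\rm lin}$ in place of (2), with $t=\mu^{1/2m}$. The matching upper bound follows from the decay of the Fourier coefficients. $\square$

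The next lemma excludes values of $\lambda$ outside (3). Its second part uses bump functions and an interpolation inequality, as do the inconsistency proofs for kernel interpolation in [12, 1].

**Lemma 6.** *(i) If $f^*\ne0$ and $\lambda$ stays bounded away from zero, so does the risk as $n\to\infty$.*

*(ii) Let $f^*\in\mathcal N$ with $s<m$, and let $\nu>0$ be small enough. If $n\lambda^\kappa\le n^\nu$ and $n$ is large, the risk is at least $cn^{-3\nu/\kappa}$.*

*Proof.* (i) By (2) and monotonicity, $\lambda\|g\|^2_{\mathcal H}\le(P_n-P)[\psi(\xi')g]$. Hence $E\|g\|^2\le C/(n\lambda^2)$. Also $\lambda\|f_\lambda\|\le\|\Psi(r)\|\le C\|r\|$, so $\|f^*\|\le(1+C/\lambda)\|r\|$.

(ii) Condition on the inputs $X$, and put $g_i=E[\psi(\xi_i)\hat f\mid X]$ and $a_i=g_i(x_i)$. By Bessel's inequality, the risk is at least $G^{-1}E\sum_i\|g_i\|^2$.

Let $\varrho_i$ be the distance from $x_i$ to the nearest other input, capped at $1/4$. Let $\varphi_i$ be a bump of radius $\varrho_i$ with $\varphi_i(x_i)=1$. Let $U$ be the change in $\hat f$ when $y_i$ alone is increased by $d$. Subtracting the two conditions (2) and using monotonicity at the other points gives
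$$n\lambda\|U\|^2_{\mathcal H}\le(z_i^{\rm new}-z_i)\,U(x_i)=n\lambda\langle U,\varphi_i\rangle_{\mathcal H}\,U(x_i).$$
Monotonicity at $x_i$ then forces $0\le U(x_i)\le d$, and so $\|U\|_{\mathcal H}\le\|\varphi_i\|_{\mathcal H}U(x_i)$.

Write the covariance $g_i$ using an independent copy of $\xi_i$. It becomes an average of such increments with nonnegative weights. Hence
$$0\le a_i\le C,\qquad\|g_i\|_{\mathcal H}\le C\varrho_i^{q/2-m}a_i .$$
The inequality $\|g_i\|_\infty\le C\|g_i\|^{1-\kappa}\|g_i\|_{\mathcal H}^\kappa$ now yields
$$\|g_i\|^2\ge c\,\varrho_i^q\,a_i^2 .\tag{14}$$

It remains to bound $Ea_1$ from below. By convexity and (1), for any data–dependent $F\in\mathcal H$,
$$Ea_1=EP_n[\psi(\xi)(\hat f-f^*)]\ge E\Big[P_n\big(\rho(\xi)-\rho(y-F)\big)-\tfrac\lambda2\|F\|^2_{\mathcal H}\Big].$$
Start from $F^0=K_{\lambda^{1/2m}}f^*$. For $\nu\le1/2$ it satisfies $\|f^*-F^0\|+\lambda\|F^0\|^2_{\mathcal H}\le Cn^{-s/2q}$.

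At each input with $\varrho_i>n^{-1/q}$, add to $F^0$ a bump of radius $n^{-1/q}/2$ and height $t\psi(\xi_i)$, where $0<t\le1$. The expected number of such inputs is at least $cn$. Each bump lowers the expected loss at its centre by at least $Gt-Ct^2$. Therefore
$$Ea_1\ge ct-Ct^2(1+\lambda n^{1/\kappa})-Cn^{-s/2q}.$$
Take $t$ to be a small multiple of $n^{-\nu/\kappa}$. For small $\nu$ we obtain $Ea_1\ge ct$.

For a small constant $c'$, the event $\varrho_1^q\le c't/n$ has probability at most $Cc't$. Since $a_1\le C$, it carries at most half of $Ea_1$. By (14) and the Cauchy–Schwarz inequality, the risk is at least $ct^3$. $\square$

### Proof of Theorem 2

Choosing $\lambda\asymp n^{-1/(\alpha+\kappa)}$ in Theorem 1 gives $R_n=O(n^{-\alpha/(\alpha+\kappa)})$. Apply Lemma 6 with $\nu$ small, using $f^*=0$ in part (ii) when $\mathcal F$ is a ball. It shows that every nearly optimal sequence $\lambda$ satisfies (3). So Theorem 1 applies to all such sequences.

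(a) Let $\mathcal B(\mu)=\sup_{\mathcal F}\|r_{\rm lin}\|^2$. Evaluating on Fourier modes gives $\mathcal B(\mu)\asymp\mu^{s/m}$. Note that $v_\kappa\lambda^{-\kappa}=v_0\mu^{-\kappa}$. By Lemma 4(ii), the worst risk is
$$(1+o(1))\big[\mathcal B(\mu)+c_*v_0\,\mu^{-\kappa}/n\big].$$

(b) Let $\mathcal B(\lambda)=\sup_{\mathcal F}\|r\|^2$, computed for $\varepsilon=0$ and standard normal noise. By Lemmas 4(i) and 5, $\mathcal B(\lambda)\asymp b\asymp\lambda^\alpha$. Since $H\to\infty$, Lemma 4(iii) shows that every other pair $(\varepsilon,p)$ has the same worst squared bias up to $o(b)$. So the worst risk is
$$(1+o(1))\big[\mathcal B(\lambda)+c_*v_\kappa\,\lambda^{-\kappa}/n\big].$$

In both cases put
$$\mathcal R(N)=\inf_{0<t\le t_0}\big[\mathcal B(t)+c_*t^{-\kappa}/N\big]$$
for a small fixed $t_0$. Then $R_n\sim\mathcal R(n/v)$ and $\mathcal R(N)\asymp N^{-\alpha/(\alpha+\kappa)}$, which gives the stated exponents.

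A near–minimizer satisfies $t\le CN^{-1/(\alpha+\kappa)}$. Its second term is therefore at least a fixed fraction of $\mathcal R(N)$. Keeping $t$ and lowering $v$ thus lowers the risk by a fixed factor. $\square$

### Proof of Theorem 3

Divide the labels by $\sigma$. This gives noise $\xi$, width $\tau$ and target $Jf^*$ with $J=1/\sigma$, and it only rescales $\lambda$ and the risk. As above, nearly optimal sequences satisfy (3).

For small $J$, Lemma 4(ii) shows that the squared biases for $\tau$ and $\tau'$ at equal $\mu$ agree up to a factor that tends to $1$ as $J\to0$. By Lemma 5 they are $\asymp J^2\mu^\kappa$. The variances are in the ratio $v_0(\tau'):v_0(\tau)$.

For large $J$, Lemmas 4(iii) and 5 show that the squared biases at equal $\lambda$ agree up to a factor that tends to $1$ as $J\to\infty$. They are $\asymp J^2(\lambda J)^\kappa$. The variances are in the ratio $v_\kappa(\tau'):v_\kappa(\tau)$.

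In both cases the implied constants are independent of $J$. So at a nearly optimal regularization for $\tau$, the variance is at least a fraction of the risk that does not depend on $J$. Switch to $\tau'$, keeping $\mu$ fixed in the first case and $\lambda$ in the second. The variance drops by a fixed factor, while the relative change in the bias is arbitrarily small. $\square$

## 7 Conclusions

For the kernels studied here, the right criterion for ε depends on the target. When the bias is uniformly small, it depends on $\lambda/Q$, and tuning leaves $G/Q^2$ to be minimized. When the bias saturates the loss, it depends on $\lambda$ alone, and the criterion becomes $G/Q^{2-\kappa}$. A jump passes from the first regime to the second as the noise decreases.

For Gaussian noise, saturation moves the optimum upwards. This is also the direction of the discrepancy in [15], where the best observed ratio at $\sigma=0.2$ was $0.9$. That experiment used a smooth target and 100 points, so our asymptotic results do not establish its cause. We have not treated widths that vary with $n$, data–driven choices of $\lambda$, non–periodic domains, or the optimal width for the Sobolev ball with $s=q/2$.
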